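\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand\bE{\mathbb{E}}
\newcommand\bR{\mathbb{R}}
\newcommand\cK{\mathcal{K}}
\newcommand\cU{\mathcal{U}}
\newcommand\cX{\mathcal{X}}
\newcommand\cF{\mathcal{F}}
\newcommand\cT{\mathcal{T}}
\newcommand\cO{\mathcal{O}}
\newcommand\dist{\operatorname{dist}}
\newcommand\proj{\operatorname{proj}}
\newcommand\clip{\operatorname{clip}}
\newcommand\KL{\operatorname{KL}}
\newcommand\reg{\operatorname{Regret}_d}
\allowdisplaybreaks

\title{Locally Differentially Private Online Federated Learning Under Unknown Drift}
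\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a locally differentially private algorithm for online federated learning that tracks moving minimizers of nonconvex losses without knowing how they move. The server holds its model fixed until a private test on sketched gradient sums calls for an update. Suppose the minimizers lie within total squared distance $C$ of some path of length $P$. After $R$ rounds, the cumulative excess loss is $\cO(C+(1+\kappa)(1+P))$ with high probability, for all such paths at once. Here $\kappa$ measures the privacy noise and depends only logarithmically on $R$. The bound of Zhang, Zhu, Fay and Johansson covers $P=0$ and has an additional term of order $R^{1/3}$. Under concentrated differential privacy, our rate is minimax optimal up to a constant once the dimension exceeds a squared logarithm of the sample size. We also give a lower bound for $(\epsilon,\delta)$-privacy, show that independent gradient noise is polynomially worse, and extend the guarantee to Polyak--\L ojasiewicz losses.
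\end{abstract}

\section{Introduction}
In online federated learning (OFL), $n$ \textit{learners} each serve a stream of \textit{clients}, and a \textit{server} combines their messages into a model that is in use throughout training. Every learner sees $\tau$ clients in each of $R$ rounds. Since the clients change over time, the natural benchmark is the best model of the current round. The accumulated gap to this benchmark is the dynamic regret.

If the server is not trusted, each learner must make its own messages differentially private. This requirement is called local differential privacy (LDP). Zhang, Zhu, Fay and Johansson~\cite{source} meet it with temporally correlated noise. For a class of smooth nonconvex losses, their main theorem gives
\begin{equation}\label{eq-old}
\frac{\bE\reg}{\tau}\le\cO\Big((1+\sigma^2d)\,R^{1/3}(\ln(R\tau))^{2/3}+C_R\Big).
\end{equation}
Here $d$ is the dimension, $\sigma$ is of order $\sqrt{\ln(1/\delta)}/(\sqrt n\,\tau\epsilon)$, and $C_R$ is the total squared distance between the minimizers of the individual rounds and one fixed solution set.

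Both terms of \eqref{eq-old} leave room for improvement. The first grows polynomially in $R$ even if the minimizer never moves. The second is of order $R$ if the minimizer moves just once, halfway through training. Removing both is difficult because privacy favors long averages of gradients while tracking favors short ones. The right length changes over time and has to be found from private data.

\subsection{Contributions}
We propose an algorithm that finds this length by private tests. Let $\kappa=\sigma(\sqrt d+\ell)$, where $\ell$ is logarithmic in $n\tau R$ and in the inverse failure probability. Theorem~\ref{thm-main} shows that, with high probability,
\begin{equation}\label{eq-new}
\frac{\reg}{\tau}\le\cO\big(D_0^2+C+S+\kappa(D_0+P)\big)
\end{equation}
for every sequence of comparator sets. The sequence has path length $P$, squared path length $S$, initial distance $D_0$, and total squared distance $C$ from the minimizers. The algorithm knows none of these quantities.

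A constant comparator replaces the first term of \eqref{eq-old} by $\cO(1+\kappa)$. A moving comparator can give sublinear regret where \eqref{eq-old} is linear. We do not need the Lipschitz condition on projections assumed in~\cite{source}. We complement \eqref{eq-new} with lower bounds for all interactive private protocols, a polynomial separation from independent noise, and a version for losses that satisfy only the Polyak--\L ojasiewicz (P\L) inequality.

\subsection{Related Work}
Among the results in the literature that we know of, \eqref{eq-old} is the best for this problem. Table~\ref{tab} compares the rates.

\subsubsection{Correlated noise}
The binary tree mechanism is due to Dwork et al.~\cite{dwork} and Chan et al.~\cite{chan}. Jain et al.~\cite{jain} used it to obtain polylogarithmic static regret for quadratic losses. Tree and matrix mechanisms for general gradient methods were developed in~\cite{kairouz,denisov} and carried over to OFL in~\cite{source}. Those methods compute the model from noisy prefix sums. We use the nodes of the tree only to decide when to update. Before adding noise we apply a random projection, as in~\cite{kenthapadi}.

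\subsubsection{Event-triggered learning}
Keeping a decision until a private test rejects it is an established idea. Asi et al.~\cite{asi} use it for realizable online learning. Asi, Raman and Saha~\cite{tracking} test windows of all lengths to track the best of finitely many experts. Both works use the sparse vector technique, which needs a trusted curator who sees the aggregate loss. Without privacy, triggers have been used to save communication~\cite{lag}, including triggers computed from sketches~\cite{fda}.

\subsubsection{Dynamic regret and lower bounds}
With exact gradients, bounds in the path length and the squared path length appear in~\cite{mokhtari,zhang17}. We follow~\cite{zhang17} in measuring the motion of a set through projections. Bounds for inexact gradients~\cite{bedi} pay for the error of every round, which is linear in $R$ for noise of fixed size.

Baby and Wang~\cite{baby} forecast a scalar sequence of total variation $P$ under independent noise. They restart an average when a multiscale test fires, and obtain the optimal rate $R^{1/3}P^{2/3}$ up to logarithms. Their method is the closest nonprivate relative of ours. Our lower bounds adapt the packing argument for concentrated privacy~\cite{bun} and the van Trees argument for federated privacy~\cite{cai,xue}.

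{\bf Notation.} Vectors are columns and $\|\cdot\|$ is the Euclidean norm. For each nonempty closed set $\cU$ we fix a nearest-point map $\proj_{\cU}$. The map $\clip_b$ is the projection onto the ball of radius $b$ around the origin. A \emph{block} is a set of rounds $\{j2^h,\ldots,(j+1)2^h-1\}\subseteq\{0,\ldots,R-1\}$ with integers $j,h\ge0$. There are fewer than $2R$ blocks, and each round lies in at most $J:=\lfloor\log_2R\rfloor+1$ of them. An interval of at least $2^{h+1}-1$ rounds contains a block of size $2^h$. Hence every interval $H$ contains a block of size at least $|H|/4$.

\section{Problem Formulation}
{\bf Online federated learning.} In round $r\in\{0,\ldots,R-1\}$ the server releases a model $x^r$ in a closed convex set $\cK\subseteq\bR^d$. Learner $i\in\{1,\ldots,n\}$ then meets $\tau$ clients with differentiable losses $f_i^{r,t}:\bR^d\to\bR$, $0\le t<\tau$. As in~\cite{source}, we set
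\[
f^r:=\frac1{n\tau}\sum_{i=1}^n\sum_{t=0}^{\tau-1}f_i^{r,t},\qquad
\reg:=\tau\sum_{r=0}^{R-1}\big(f^r(x^r)-(f^r)^\star\big),
\]
where $(f^r)^\star$ is the minimum of $f^r$ over $\bR^d$. The set $\cX_r^\star$ of minimizers is assumed to be nonempty and contained in $\cK$. In the regret analysis, the losses of round $r$ may depend on $x^0,\ldots,x^r$ and on independent randomness of the environment.

{\bf Privacy threat model.} The attacker sees the \emph{transcript}, which consists of all messages, models and public randomness. Two data streams of learner $i$ are \emph{neighbors} if they differ in the data of one client.

\begin{definition}
Let $\mathbb P,\mathbb P'$ be the laws of the transcript under neighboring streams of one learner, with the data of the other learners fixed. A protocol is $(\epsilon,\delta)$-LDP if $\mathbb P(O)\le e^\epsilon\mathbb P'(O)+\delta$ for all such pairs and all events $O$. It is \emph{locally $\rho$-zCDP} (zero-concentrated differentially private) if, for all such pairs and all $a>1$, the R\'enyi divergence of order $a$ of $\mathbb P$ from $\mathbb P'$ is at most $a\rho$.
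\end{definition}

By~\cite[Proposition 1.3]{bun}, local $\rho$-zCDP implies $(\epsilon,\delta)$-LDP when
\begin{equation}\label{eq-rho}
\rho=\Big(\sqrt{\epsilon+\ln\tfrac1\delta}-\sqrt{\ln\tfrac1\delta}\Big)^2,
\qquad\text{and then}\qquad
\frac1{\sqrt\rho}\le\frac{2\sqrt{\epsilon+\ln(1/\delta)}}{\epsilon}.
\end{equation}

\section{Algorithm}
We first describe the updates and then calibrate the noise.

\subsection{Proposed Algorithm}
Algorithm~\ref{alg} divides the rounds into \emph{epochs}, during which the model is constant. The learners report noisy low-dimensional sketches of their gradient sums over the blocks of the current epoch. When an averaged sketch is large, the server requests the full gradient sum of that block, takes one step, and opens a new epoch. Each client contributes one gradient, and its data is then discarded.

\begin{algorithm}[ht]
\caption{OFL with privately triggered updates}\label{alg}
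\begin{algorithmic}[1]
\State {\bf Input:} $x^0\in\cK$, $R$, $\tau$, $B_g$, $\eta$, $\lambda$, $k$, $V_1$, $V_2$
\For{$r=0,\ldots,R-1$}
\If{$r=0$ or round $r-1$ had an update}
\State Open a new epoch and draw a public $\Pi\in\bR^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries
\EndIf
\State {\bf Learner $i$}
\State For each client $t$, compute $g_i^{r,t}=\clip_{B_g}(\nabla f_i^{r,t}(x^r))$
\State Accumulate $g_i^r=\frac1\tau\sum_tg_i^{r,t}$ and $\tilde g_i^r=\frac1\tau\sum_t\clip_{2B_g}(\Pi g_i^{r,t})$
\For{each block $I$ that ends at $r$ and lies in the current epoch}
\State Send $y_i^I=\sum_{j\in I}\tilde g_i^j+\mathcal N(0,V_1^2\mathbf I_k)$
\EndFor
\State {\bf Server}
\State Test these blocks: $I$ \emph{fires} if $\|\frac1n\sum_iy_i^I\|>3\lambda$
\If{some block fires}
\State Let $I$ be the shortest one, and obtain $\hat G_i=\sum_{j\in I}g_i^j+\mathcal N(0,V_2^2\mathbf I_d)$ from each learner
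\State Update $x^{r+1}=\proj_{\cK}\big(x^r-\frac{\eta}{n|I|}\sum_i\hat G_i\big)$
\Else
\State Keep $x^{r+1}=x^r$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A learner stores $\cO(J)$ running sums. Unlike in~\cite{source}, it takes no local model steps, and a round with an update has one additional exchange with the server.

\subsection{Adding Noise via a Sketched Binary Tree}
The messages $y_i^I$ are nodes of a binary tree mechanism, so their noise does not grow with $|I|$. A tree in dimension $d$ would have noise of norm proportional to $\sqrt{Jd}$. The tests need only the norm of a sum, which a sketch of logarithmic dimension preserves. The $d$-dimensional messages concern disjoint blocks and therefore need no factor $J$.

Given $\rho>0$, a failure probability $\beta\in(0,1]$ and a contraction parameter $\theta\in(0,1]$, we define
\begin{equation}\label{eq-kappa}
\sigma:=\frac{B_g}{\tau\sqrt{n\rho}},\qquad
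\ell:=\ln\frac{9n\tau R^2}{\beta},\qquad
\kappa:=\sigma(\sqrt d+\ell),
\end{equation}
and always run Algorithm~\ref{alg} with
\begin{equation}\label{eq-param}
k=\lceil8\ell\rceil,\quad
V_1^2=\frac{16JB_g^2}{\tau^2\rho},\quad
V_2^2=\frac{4B_g^2}{\tau^2\rho},\quad
\lambda=4\sigma\sqrt{2Jk}+\frac{32\sigma}{\theta}\big(\sqrt d+\sqrt{2\ell}\big).
\end{equation}
Since $\ell\ge\max\{2,J\}$ and $k\le9\ell$, we have $\lambda\le49\kappa/\theta$.

\section{Analysis}
This section states the guarantees. The proofs are in the Appendix.

\subsection{Preliminaries}
We use three of the four assumptions of~\cite{source}.

\begin{assumption}\label{asm-smooth}
For all $x,y\in\bR^d$, every loss satisfies
$f_i^{r,t}(y)\le f_i^{r,t}(x)+\langle\nabla f_i^{r,t}(x),y-x\rangle+\frac L2\|y-x\|^2$.
\end{assumption}

\begin{assumption}\label{asm-Bg}
For all $x\in\cK$, every loss satisfies $\|\nabla f_i^{r,t}(x)\|\le B_g$.
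\end{assumption}

\begin{assumption}\label{asm-noncvx}
There are $\alpha,\mu>0$ such that, for all $r$ and $x\in\cK$, the point $p=\proj_{\cX_r^\star}(x)$ satisfies
\[
\langle\nabla f^r(x),x-p\rangle\ge\alpha\big(f^r(x)-(f^r)^\star\big)+\frac\mu2\|x-p\|^2 .
\]
\end{assumption}

Neither $f^r$ nor $\cX_r^\star$ has to be convex. After decreasing $\mu$ if necessary, we have $\alpha\mu\le L$. Except in Section~\ref{sec-pl}, we set
\begin{equation}\label{eq-step}
\eta=\frac\alpha L,\qquad\theta=\frac{\alpha\mu}{2L}.
\end{equation}

\begin{lemma}\label{lem-basic}
Under Assumptions~\ref{asm-smooth}--\ref{asm-noncvx}, for $x\in\cK$ and $p=\proj_{\cX_r^\star}(x)$,
\[
\|x-\eta\nabla f^r(x)-p\|\le(1-\theta)\|x-p\|,\qquad
f^r(x)-(f^r)^\star\le\frac L2\|x-p\|^2,\qquad
\|x-p\|\le\frac{2B_g}\mu .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app-basic}.
\end{proof}

\begin{remark}[Role of $\cK$]
The formulation in~\cite{source} is the case $\cK=\bR^d$. Our results include it, but read literally it forces each $f^r$ to be constant. Indeed, the continuous map $x\mapsto x-\eta\nabla f^r(x)$ then moves points by at most $\eta B_g$, so it is onto by Brouwer's theorem. By Lemma~\ref{lem-basic}, the finite number $\sup_x\dist(x,\cX_r^\star)$ is at most $1-\theta$ times itself, and hence is zero. Imposing the assumptions only on $\cK$ avoids this.
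\end{remark}

\begin{table}[t]
\centering
\caption{Orders of $\bE\reg/\tau$, with $L,\alpha,\mu,B_g,D_0$ treated as constants}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Noise & Comparator & Bound\\
\midrule
\cite{source}, upper & Independent & Fixed & $(1+\tau\sigma^2d)R^{1/2}+C_R$\\
\cite{source}, upper & Correlated & Fixed & $(1+\sigma^2d)R^{1/3}(\ln(R\tau))^{2/3}+C_R$\\
Theorem~\ref{thm-main}, upper & Sketched tree & Moving, unknown & $1+C+S+\sigma(\sqrt d+\ell)(1+P)$\\
\midrule
Theorem~\ref{thm-lower}, lower & Any locally zCDP & Moving & $\min\{R,\ C+(1+\sigma\sqrt d)(1+P)\}$\\
Proposition~\ref{prop-iid}, lower & Independent & Moving & $(\sigma^2d)^{2/3}R^{1/3}P^{2/3}$ for large $R$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Privacy-Utility Analysis}
Because gradients are clipped, privacy needs no assumption on the losses.

\begin{lemma}\label{lem-priv}
Algorithm~\ref{alg} is locally $\rho$-zCDP, and hence $(\epsilon,\delta)$-LDP under \eqref{eq-rho}. This remains true if the attacker chooses the client data adaptively from the transcript.
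\end{lemma}
\begin{proof}
See Appendix~\ref{app-priv}.
\end{proof}

Write $g^r=\frac1n\sum_ig_i^r$ and $G_I=\sum_{r\in I}g^r$. If no gradient is clipped, then $g^r=\nabla f^r(x^r)$. Randomness enters the utility analysis only through the next lemma.

\begin{lemma}\label{lem-event}
With probability at least $1-\beta$, the following hold throughout the run:
\begin{enumerate}
\item[(a)] every block that fires has $\|G_I\|>\lambda$;
\item[(b)] every tested block that does not fire has $\|G_I\|\le8\lambda$;
\item[(c)] every update has $\|\frac1n\sum_i\hat G_i-G_I\|\le\theta\lambda/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-event}.
\end{proof}

We describe the moving target abstractly, so that one argument covers both of our function classes. In the following definition, $\Phi_r$ is a distance to the target and $v_r$ is an ideal step toward it. The number $e_r$ measures the mismatch between the gradient and that step, and $p_r$ measures the motion of the target.

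\begin{definition}\label{def-ref}
A \emph{reference} for a run consists of a number $q\in[0,1]$, $1$-Lipschitz functions $\Phi_r:\cK\to[0,\infty)$, maps $v_r:\cK\to\bR^d$, and numbers $e_r,p_r\ge0$ with $p_0=0$. For every $r$ they must satisfy, at $x=x^r$,
\begin{align}
&x-v_r(x)\in\cK,\quad\|v_r(x)\|\le\Phi_r(x),\quad
\Phi_r(x-v_r(x))+q\|v_r(x)\|\le(1-\theta)\Phi_r(x),\label{eq-R1}\\
&\|\eta g^r-v_r(x)\|\le q\|v_r(x)\|+e_r,\label{eq-R2}\\
&\|v_r(x)-v_{r-1}(x)\|\le p_r,\quad|\Phi_r(x)-\Phi_{r-1}(x)|\le p_r\qquad(r\ge1).\label{eq-R3}
\end{align}
\end{definition}

\begin{lemma}\label{lem-track}
Consider a run that satisfies (a)--(c) of Lemma~\ref{lem-event}, and any reference for it. Then $\phi_r:=\Phi_r(x^r)$ satisfies
\[
\sum_{r=0}^{R-1}\phi_r^2\le
\frac{2700\,\eta\lambda}{\theta^2}\Big(\phi_0+\sum_rp_r\Big)
+\frac{2700}{\theta^3}\sum_re_r^2
+\frac2{\theta^2}\Big(\phi_0^2+\sum_rp_r^2\Big).
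\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app-track}.
\end{proof}

The idea is as follows. At distance $\phi$ from the target, a block fires after about $\lambda/\phi$ rounds. The epoch therefore costs about $\lambda\phi$. Its update removes a fixed fraction of $\phi$, so the total cost is about $\lambda$ times the total distance to be covered.

A \emph{comparator} is a sequence of nonempty closed sets $\cU_0,\ldots,\cU_{R-1}\subseteq\cK$, for example single points. We define $D_0:=\dist(x^0,\cU_0)$, $p_r:=\|\proj_{\cU_r}(x^r)-\proj_{\cU_{r-1}}(x^r)\|$, and
\begin{equation}\label{eq-CPS}
C:=\sum_{r=0}^{R-1}\|\proj_{\cX_r^\star}(x^r)-\proj_{\cU_r}(x^r)\|^2,\qquad
P:=\sum_{r=1}^{R-1}p_r,\qquad S:=\sum_{r=1}^{R-1}p_r^2 .
\end{equation}

\begin{theorem}[Main theorem]\label{thm-main}
Let Assumptions~\ref{asm-smooth}--\ref{asm-noncvx} hold. Algorithm~\ref{alg} with parameters \eqref{eq-rho}--\eqref{eq-step} is $(\epsilon,\delta)$-LDP. With probability at least $1-\beta$, simultaneously for all comparators,
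\begin{equation}\label{eq-main}
\frac{\reg}{\tau}\le\frac{c_0}{\theta^3}\Big(\alpha\kappa\,(D_0+P)+L\,(D_0^2+C+S)\Big),
\end{equation}
where $c_0$ is an absolute constant. On the same event, for $\cU_r=\cX_r^\star$, the regret on every interval of rounds satisfies \eqref{eq-main} with $C=0$, with $D_0$ replaced by $2B_g/\mu$, and with $P$ and $S$ summed over that interval only.
\end{theorem}
\begin{proof}
See Appendix~\ref{app-main}.
\end{proof}

\begin{corollary}[Fixed comparator]\label{cor-fixed}
Suppose also that $\cX^\star:=\operatorname{argmin}_x\sum_rf^r(x)$ is a nonempty subset of $\cK$ within distance $D_0$ of $x^0$. Let $C_R:=\sum_r\bE\|\proj_{\cX_r^\star}(x^r)-\proj_{\cX^\star}(x^r)\|^2$ and $\beta=R^{-2}$. Then, with constants that depend only on $L,\alpha,\mu$,
\[
\frac{\bE\reg}{R\tau}\le\cO\left(\frac{D_0^2}R+\frac{B_g^2}{R^2}
+\frac{D_0B_g\big(\sqrt d+\ln(n\tau R)\big)\sqrt{\epsilon+\ln(1/\delta)}}{R\sqrt n\,\tau\epsilon}+\frac{C_R}R\right).
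\]
\end{corollary}
\begin{proof}
Take $\cU_r=\cX^\star$, so that $P=S=0$. On the failure event, $\reg/\tau\le2RLB_g^2/\mu^2$ by Lemma~\ref{lem-basic}.
\end{proof}

We compare these bounds with the main theorem of~\cite{source}.
\begin{itemize}
\item \emph{Horizon.} Apart from $C_R/R$, the average regret decays as $1/R$ instead of $R^{-2/3}$, up to logarithms. In both papers $C_R$ is evaluated along the iterates of the algorithm. It does not depend on them when the minimizers are unique.

\item \emph{Abrupt drift.} Let the minimizer be a unit vector $u$ for half of the rounds and $-u$ afterwards. Then $C_R\ge R$, so \eqref{eq-old} is linear. Theorem~\ref{thm-main} applies with $C=0$, $P=2$ and $S=4$, and gives $\cO(1+\kappa)$.

\item \emph{Gradual drift.} Let the minimizers be unique and satisfy $\|x_r^\star-x_s^\star\|\le A|r-s|^\gamma$, where $0<\gamma\le1$. Reset the comparator to the current minimizer every $m=\lceil(\kappa/A)^{1/(1+\gamma)}\rceil$ rounds. Then $C,S\le RA^2m^{2\gamma}$ and $P\le RAm^{\gamma-1}$. Apart from the terms in $D_0$, the average regret is $\cO(A^2+A^{2/(1+\gamma)}\kappa^{2\gamma/(1+\gamma)})$, without knowledge of $A$ or $\gamma$.

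\item \emph{Constants.} Our algorithm needs a lower bound on $\mu$. Our coefficient of $C$ is of order $L/\theta^3$, whereas the analysis in~\cite{source} gives order $L/\alpha^2$. We do not improve the dependence on the condition number.
\end{itemize}

\subsection{Lower Bounds}
Let $\cK$ be the unit ball and consider losses $f_i^{r,t}(x)=\frac12\|x-z_i^{r,t}\|^2$ with data $z_i^{r,t}\in\cK$. They satisfy our assumptions with $L=\alpha=\mu=1$ and $B_g=2$. The minimizer $x_r^\star$ is the average of the data of round $r$. Let $\cF(C,P)$ be the set of such data streams, fixed in advance, for which some $u_0,\ldots,u_{R-1}\in\cK$ satisfy
\[
\sum_r\|x_r^\star-u_r\|^2\le C,\qquad\sum_{r\ge1}\|u_r-u_{r-1}\|\le P .
\]
On this class $S\le2P$ and $\reg/\tau\le2R$. With $x^0=0$ and $\beta=R^{-2}$, Theorem~\ref{thm-main} gives
\begin{equation}\label{eq-class}
\bE\reg/\tau\le\cO\big(\min\{R,\ C+(1+\kappa)(1+P)\}\big).
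\end{equation}

The lower bounds allow arbitrary interaction, computation and storage of data. We require only that, given the earlier transcript, the law of a learner's message depends only on the data that this learner has received, and the law of a server's message does not depend on the data. For such a protocol, let $\mathcal R(C,P)$ be the supremum of $\bE\reg/\tau$ over $\cF(C,P)$.

\begin{theorem}\label{thm-lower}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] For all $C,P\ge0$, every locally $\rho$-zCDP protocol has
\[
\mathcal R(C,P)\ge c\min\{R,\ C+(1+\sigma\sqrt d)(1+P)\}.
\]
\item[(ii)] If $R\ge16$ and $6\le\sigma\sqrt{\ln R}\le3\sqrt R$, every such protocol also has $\mathcal R(0,2)\ge c\,\sigma\sqrt{\ln R}$.
\item[(iii)] Let $\epsilon\le1$, $\delta\le\epsilon^2/d$ and $\kappa_\epsilon:=\sqrt d/(\sqrt n\,\tau\epsilon)$. If $C\ge\frac{448}{n\tau}\min\{R,\kappa_\epsilon(1+P)\}$, every $(\epsilon,\delta)$-LDP protocol has
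\[
\mathcal R(C,P)\ge c\min\{R,\ C+(1+\kappa_\epsilon)(1+P)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-lower}.
\end{proof}

If $d\ge\ln^2(n\tau R)$, then $\kappa=\cO(\sigma\sqrt d)$. Part (i) then matches \eqref{eq-class} up to an absolute constant, so one algorithm is minimax optimal for all $C$ and $P$. In the same dimensions, part (iii) matches \eqref{eq-class} in its stated range up to a factor $\cO(\sqrt{\ln(e/\delta)})$. Part (ii) shows that in fixed dimension the regret must grow with $R$ once drift is allowed.

\subsection{Separation From Independent Noise}
The comparison of the two kinds of noise in~\cite{source} is between upper bounds. We can now compare with a lower bound.

Say that a protocol \emph{uses independent noise} if it accesses each client only through one vector $\nabla f_i^{r,t}(w)+\mathcal N(0,V^2\mathbf I_d)$, with fresh noise and a fixed $V^2\ge2B_g^2/(\tau\rho)$. The query point $w$ may depend on all earlier noisy gradients. This includes the baseline of~\cite{source}, where $V^2=2B_g^2/\rho$. It also includes adding noise calibrated to $\rho$ once to each learner's round average.

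\begin{proposition}\label{prop-iid}
Let $P>0$ and $m_0:=(2R\sigma\sqrt d/P)^{2/3}$, and suppose $\max\{1,\sigma^2d\}\le m_0\le R$. Every protocol that uses independent noise has $\mathcal R(0,P)\ge c\,(\sigma^2d)^{2/3}R^{1/3}P^{2/3}$ for an absolute constant $c>0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-iid}.
\end{proof}

This is the classical rate for sequences of bounded variation~\cite{donoho,baby}, written for our model. For fixed $P,\sigma,d$, its hypothesis holds for all large $R$. Independent noise then costs $\Omega(R^{1/3})$, while \eqref{eq-class} is $\cO(\ln R)$.

\subsection{Dynamic Regret Under the P\L\ Condition}\label{sec-pl}
A function $h$ with minimum $h^\star$ is \emph{$\mu$-P\L} if $\|\nabla h(x)\|^2\ge2\mu(h(x)-h^\star)$ for all $x$. The analysis in~\cite{source} reaches such losses through an additional bound on their negative curvature. We can drop that bound if drift is measured by gradients.

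\begin{corollary}\label{cor-pl}
Let every $f^r$ be $\mu$-P\L, let $L\ge\mu$, and use $\eta=1/L$ and $\theta=\mu/(2L)$. Consider a run in the event of Lemma~\ref{lem-event} in which $\|\nabla f_i^{r,t}(x^r)\|\le B_g$ for all $i,r,t$. Let $h_0,\ldots,h_{R-1}$ be any $\mu$-P\L\ functions with $L$-Lipschitz gradients, such that $\cK$ contains the minimizers of $h_r$ and the point $x^r-\nabla h_r(x^r)/L$. Put $\Delta_0:=h_0(x^0)-h_0^\star$ and $\nu_r:=\sup_{x\in\cK}\|\nabla h_r(x)-\nabla h_{r-1}(x)\|$. Then, with constants that depend only on $L$ and $\mu$,
\[
\frac{\reg}\tau\le\cO\Big(\Delta_0+\sum_r\|\nabla f^r(x^r)-\nabla h_r(x^r)\|^2+\sum_{r\ge1}\nu_r^2
+\kappa\Big(\sqrt{\Delta_0}+\sum_{r\ge1}\nu_r\Big)\Big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app-pl}.
\end{proof}

Here gradients need to be bounded only at the released models. One may therefore take $\cK=\bR^d$, in which case the two containment conditions hold automatically.

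\section{Conclusions}
Privately triggered updates remove the $R^{1/3}$ term from the dynamic regret of locally private OFL and allow the comparator to move along an unknown path. Privacy costs about $\kappa$ per unit of distance traveled. Under local zCDP this is optimal when $d\ge\ln^2(n\tau R)$ and the condition number is constant. The exact logarithmic factor in low dimension, the exact dependence on $\delta$, and the best dependence on the condition number remain open.

\appendix

\subsection{Proof of Lemma~\ref{lem-basic}}\label{app-basic}
The inequality of Assumption~\ref{asm-smooth} also holds for the average $f^r$. Applying it with $y=x-\nabla f^r(x)/L$ gives $\|\nabla f^r(x)\|^2\le2L(f^r(x)-(f^r)^\star)$. With Assumption~\ref{asm-noncvx} and $\eta=\alpha/L$, this yields
\[
2\eta\langle\nabla f^r(x),x-p\rangle\ge\eta^2\|\nabla f^r(x)\|^2+2\theta\|x-p\|^2 .
\]
Hence $\|x-\eta\nabla f^r(x)-p\|^2\le(1-2\theta)\|x-p\|^2\le(1-\theta)^2\|x-p\|^2$. The second claim is smoothness at $p$, where the gradient vanishes. The third follows from $\frac\mu2\|x-p\|^2\le\langle\nabla f^r(x),x-p\rangle\le B_g\|x-p\|$.

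\subsection{Proof of Lemma~\ref{lem-priv}}\label{app-priv}
Fix the attacker's randomness, and let the two streams of learner $i$ differ in one client. The earlier transcript determines the models, the matrices $\Pi$, the requested blocks and the adaptively chosen data. Given that transcript, the messages of all other parties have the same law under both streams. The $j$th message of learner $i$ is Gaussian under both, with the same covariance $V^2\mathbf I$, where $V\in\{V_1,V_2\}$. Write the difference of the two means as $Vb_j$. The vector $b_j$ is a function of the earlier transcript.

The differing client enters at most $J$ test messages and shifts each by at most $4B_g/\tau$. It enters at most one update message, because the update blocks lie in different epochs. It shifts that message by at most $2B_g/\tau$. On every transcript, therefore,
\[
\sum_j\|b_j\|^2\le\frac{16JB_g^2}{\tau^2V_1^2}+\frac{4B_g^2}{\tau^2V_2^2}=2\rho .
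\]
Under $\mathbb P'$ the log-likelihood ratio is $\sum_j(\langle b_j,Z_j\rangle-\frac12\|b_j\|^2)$, where each $Z_j$ is standard Gaussian given the past. Successive conditioning shows that $\exp\sum_j(a\langle b_j,Z_j\rangle-\frac{a^2}2\|b_j\|^2)$ has mean one. Thus $\bE_{\mathbb P'}(d\mathbb P/d\mathbb P')^a\le e^{a(a-1)\rho}$ for all $a>1$, which is local $\rho$-zCDP.

\subsection{Proof of Lemma~\ref{lem-event}}\label{app-event}
By~\cite[Lemma 1]{laurent}, each of the events $\chi_m^2>m+2\sqrt{m\ell}+2\ell$ and $\chi_m^2<m-2\sqrt{m\ell}$ has probability at most $e^{-\ell}$. Since $k\ge8\ell$, each of $\chi_k^2>2k$ and $\chi_k^2<k/4$ has probability at most $e^{-\ell}$. So a fixed vector $y$ satisfies
\begin{equation}\label{eq-jl}
\tfrac12\|y\|\le\|\Pi y\|\le2\|y\|
\end{equation}
with probability at least $1-2e^{-\ell}$.

Condition on the environment's randomness and on a history in which an epoch opens at round $s$, before its $\Pi$ is drawn. Consider the losses that would occur if the model stayed at $x^s$ until the last round. They are determined by the conditioning, and they equal the actual losses for as long as the epoch lasts. They define at most $n\tau R$ clipped gradients and $2R$ block sums. We apply \eqref{eq-jl} to these vectors and take a union bound over $s$. Except with probability $6n\tau R^2e^{-\ell}$, no sketch is clipped and every tested $G_I$ satisfies \eqref{eq-jl}.

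We may draw the noise for all blocks and rounds in advance. The averaged test noise is $\mathcal N(0,16J\sigma^2\mathbf I_k)$, and the averaged update noise is $\mathcal N(0,4\sigma^2\mathbf I_d)$. Except with probability $3Re^{-\ell}$, all their norms are at most
\[
4\sigma\sqrt{2Jk}\le\lambda
\qquad\text{and}\qquad
2\sigma(\sqrt d+\sqrt{2\ell})\le\theta\lambda/16,
\]
respectively. The total failure probability is at most $9n\tau R^2e^{-\ell}=\beta$.

Outside these events, (c) holds. A block that fires has $\|\Pi G_I\|>2\lambda$, and a tested block that does not fire has $\|\Pi G_I\|\le4\lambda$. By \eqref{eq-jl}, these give (a) and (b).

\subsection{Proof of Lemma~\ref{lem-track}}\label{app-track}
In this proof, $\Lambda=\eta\lambda$, $P=\sum_rp_r$, $S=\sum_rp_r^2$ and $Q=\sum_re_r^2$. A subscript restricts a sum to a set of rounds. Let $\cT$ be the set of last rounds of the epochs. It consists of the update rounds and round $R-1$. Put $M=\sum_{s\in\cT}\phi_s$.

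We begin with two inequalities. Let a round $s$ and an interval $I$ lie in one epoch, whose model is $x$. Suppose that $\|v_r(x)-v_s(x)\|\le\Delta$ for all $r\in I$. Let $\bar g=G_I/|I|$, and let $\bar e$ be the average of $e_r$ over $I$, so that $\bar e\le\sqrt{Q_I/|I|}$. Averaging \eqref{eq-R2} over $I$ gives
\[
\|\eta\bar g-v_s(x)\|\le q\|v_s(x)\|+\bar e+2\Delta .
\]
Since $\|v_s(x)\|\le\phi_s$, it follows that
\begin{equation}\label{eq-K1}
\eta\|\bar g\|\le2\phi_s+\bar e+2\Delta .
\end{equation}
The map $\proj_\cK$ is nonexpansive and fixes $x-v_s(x)$. So for every $w$ we have $\Phi_s(\proj_\cK(x-w))\le\Phi_s(x-v_s(x))+\|w-v_s(x)\|$. By \eqref{eq-R1},
\begin{equation}\label{eq-K2}
\Phi_s(\proj_\cK(x-w))\le(1-\theta)\phi_s+\|w-\eta\bar g\|+\bar e+2\Delta .
\end{equation}

\emph{Step 1: a bound on $M$.} Let epoch $E$ end at round $s$ with an update on block $I$. Let $w$ be the step before projection. By \eqref{eq-R3} we may take $\Delta=P_E$. Put $b=\eta\|\bar g\|$. Property (a) gives $1/|I|\le b/\Lambda$. Together with (c), this yields
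\[
\|w-\eta\bar g\|\le\frac{\theta\Lambda}{16|I|}\le\frac{\theta b}{16},\qquad
\bar e\le\sqrt{\frac{bQ_E}\Lambda}\le
\min\Big\{\frac b2+\frac{Q_E}{2\Lambda},\ \frac{\theta b}{16}+\frac{4Q_E}{\theta\Lambda}\Big\}.
\]
The first bound on $\bar e$ and \eqref{eq-K1} give $b\le4\phi_s+4P_E+Q_E/\Lambda$. The second bound and \eqref{eq-K2} then give
\[
\Phi_s(x^{s+1})\le(1-\theta)\phi_s+\frac{\theta b}8+\frac{4Q_E}{\theta\Lambda}+2P_E
\le\Big(1-\frac\theta2\Big)\phi_s+3P_E+\frac{5Q_E}{\theta\Lambda}.
\]
In a round without an update, $\Phi_r(x^{r+1})=\phi_r$. For every $r\le R-2$, condition \eqref{eq-R3} gives $\phi_{r+1}\le\Phi_r(x^{r+1})+p_{r+1}$. Summing over these $r$,
\[
\phi_{R-1}+\frac\theta2\sum_{s\in\cT,\ s<R-1}\phi_s\le\phi_0+4P+\frac{5Q}{\theta\Lambda}.
\]
Therefore
\begin{equation}\label{eq-M}
M\le\frac2\theta(\phi_0+4P)+\frac{10Q}{\theta^2\Lambda}.
\end{equation}

\emph{Step 2: rounds outside $\cT$.} Let $E$ be an epoch with last round $s$. Every block in $E\setminus\{s\}$ was tested and did not fire. Cut $E\setminus\{s\}$ into intervals from left to right. The piece $H$ that starts at round $a$ is the longest one with
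\[
\sum_{r\in H,\ r>a}p_r\le\frac{\theta\phi_a}4 .
\]
By \eqref{eq-R3}, $\phi_r\le\frac54\phi_a$ on $H$. Choose a block $I\subseteq H$ with $|I|\ge|H|/4$. Apply \eqref{eq-K2} at round $a$ with $w=0$ and $\Delta=\theta\phi_a/4$. Using (b), we obtain
\[
\frac{\theta\phi_a}2\le\frac{8\Lambda}{|I|}+\sqrt{\frac{Q_H}{|I|}} .
\]
One of the two terms on the right is at least $\theta\phi_a/4$. In either case, $|I|\phi_a^2\le32\Lambda\phi_a/\theta+16Q_H/\theta^2$. Hence
\[
\sum_{r\in H}\phi_r^2\le\frac{25}4|I|\phi_a^2\le\frac{200\Lambda\phi_a}\theta+\frac{100Q_H}{\theta^2}.
\]
If the next piece starts at $a'$, maximality of $H$ gives $\phi_a<\frac4\theta\sum_{a<r\le a'}p_r$. If $H$ is the last piece, then $\phi_a\le\phi_s+\sum_{a<r\le s}p_r$. These ranges of $r$ are disjoint, so
\begin{equation}\label{eq-inside}
\sum_{r\in E\setminus\{s\}}\phi_r^2\le\frac{200\Lambda}\theta\Big(\phi_s+\frac{4P_E}\theta\Big)+\frac{100Q_E}{\theta^2}.
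\end{equation}

\emph{Step 3: rounds in $\cT$.} Write $x^{r+1}=\proj_\cK(x^r-w^r)$, where $w^r$ is the step of the algorithm. We claim that $\|w^r-\eta g^r\|\le17\Lambda$ in every round. There are three cases.
\begin{itemize}
\item If there is no update, then $w^r=0$ and $\|g^r\|\le8\lambda$ by (b).
\item If the update uses $I=\{r\}$, the claim follows from (c).
\item Otherwise $|I|\ge2$. The left half of $I$ did not fire, since the epoch continued. The right half and $\{r\}$ did not fire, since $I$ is the shortest block that fired. Thus $\|G_I\|\le16\lambda$ and $\|g^r\|\le8\lambda$, and (c) gives $\|w^r\|\le9\Lambda$.
\end{itemize}
Now \eqref{eq-K2} with $I=\{r\}$, $s=r$ and $\Delta=0$, together with \eqref{eq-R3}, gives
\[
\phi_{r+1}\le(1-\theta)\phi_r+17\Lambda+e_r+p_{r+1}.
\]
Let $\psi_r=\max\{\phi_r-17\Lambda/\theta,0\}$. Then $\psi_{r+1}\le(1-\theta)\psi_r+e_r+p_{r+1}$. By convexity, $\psi_{r+1}^2\le(1-\theta)\psi_r^2+(e_r+p_{r+1})^2/\theta$. Summing gives $\sum_r\psi_r^2\le\phi_0^2/\theta+2(Q+S)/\theta^2$. Since $\phi_r^2\le\psi_r^2+34\Lambda\phi_r/\theta$, we get
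\begin{equation}\label{eq-last}
\sum_{s\in\cT}\phi_s^2\le\frac{\phi_0^2}\theta+\frac{2(Q+S)}{\theta^2}+\frac{34\Lambda M}\theta .
\end{equation}

Finally, we sum \eqref{eq-inside} over the epochs, add \eqref{eq-last}, and use \eqref{eq-M}:
\begin{align*}
\sum_r\phi_r^2
&\le\frac{234\Lambda M}\theta+\frac{800\Lambda P+102Q+2S}{\theta^2}+\frac{\phi_0^2}\theta\\
&\le\frac{\Lambda(468\phi_0+2672P)}{\theta^2}+\frac{2442Q}{\theta^3}+\frac{\phi_0^2+2S}{\theta^2}.
\end{align*}
This proves the lemma.

\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}
Privacy is Lemma~\ref{lem-priv}. We work on the event of Lemma~\ref{lem-event}, which does not involve the comparator. By Assumption~\ref{asm-Bg}, $g^r=\nabla f^r(x^r)$. Given a comparator, take $p_r$ as in \eqref{eq-CPS}, $q=1-\theta$, and
\[
\Phi_r(x)=\dist(x,\cU_r),\qquad v_r(x)=x-\proj_{\cU_r}(x),\qquad e_r=2c_r,
\]
where $c_r=\|\proj_{\cX_r^\star}(x^r)-\proj_{\cU_r}(x^r)\|$.

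We have $\|v_r(x)\|=\Phi_r(x)$ and $\Phi_r(x-v_r(x))=0$. This gives \eqref{eq-R1} and \eqref{eq-R3}. With $p=\proj_{\cX_r^\star}(x^r)$, Lemma~\ref{lem-basic} gives
\[
\|\eta g^r-v_r(x^r)\|\le\|\eta g^r-(x^r-p)\|+c_r\le q\|x^r-p\|+c_r\le q\|v_r(x^r)\|+2c_r,
\]
which is \eqref{eq-R2}. The same lemma gives
\[
f^r(x^r)-(f^r)^\star\le\frac L2(\phi_r+c_r)^2\le L(\phi_r^2+c_r^2).
\]
Now \eqref{eq-main} follows from Lemma~\ref{lem-track}, since $\sum_re_r^2=4C$ and $L\eta\lambda\le49\alpha\kappa/\theta$.

For the statement on intervals, take $\cU_r=\cX_r^\star$. Then $e_r=0$ and $\phi_r\le2B_g/\mu$ for all $r$. Given an interval $W$, let $W_0$ be its intersection with the first epoch that it meets. Step 2 of Appendix~\ref{app-track} applies with $W_0$ in place of $E$, and the last round of $W_0$ contributes at most $(2B_g/\mu)^2$ to $\sum\phi_r^2$. The remainder $W\setminus W_0$, if nonempty, begins at the start of an epoch. Steps 1--3 apply to it with its first and last rounds in place of $0$ and $R-1$. Adding the two bounds completes the proof.

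\subsection{Proof of Theorem~\ref{thm-lower}}\label{app-lower}
For these losses, $\reg/\tau=\frac12\sum_r\|x^r-x_r^\star\|^2$. We call a part of this sum the \emph{cost} of the corresponding rounds. Except in the proof of (iii), all clients of a round hold the same point. In a construction that uses only some initial rounds, all later clients hold the last comparator point.

\emph{Terms that do not involve privacy.} Fix a unit vector $u$. Let $x_r^\star=\pm au$ with independent uniform signs and $a^2=\min\{1,C/R\}$. With the comparator $0$, the stream lies in $\cF(C,0)$. Since $x^r$ is independent of the sign of round $r$, the expected cost is at least $\frac12\min\{R,C\}$.

Next use $x_r^\star=\pm u$ in the first $N=\min\{R,1+\lfloor P/2\rfloor\}$ rounds. This stream lies in $\cF(0,P)$ and has expected cost at least $N/2$. Thus every protocol has
\begin{equation}\label{eq-nonpriv}
\mathcal R(C,P)\ge c\min\{R,\ C+1+P\}.
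\end{equation}

\emph{Two tools.} The density of the transcript $T$, up to any round, is a product of a factor free of the data and of factors $\pi_i(T\mid D_i)$, one for each learner's data $D_i$. Let $D^{(i)}$ be obtained from $D$ by replacing only $D_i$ with $D_i'$. The product form gives
\[
\KL(\mathbb P_D\|\mathbb P_{D'})=\sum_i\bE_D\ln\frac{\pi_i(T\mid D_i)}{\pi_i(T\mid D_i')}=\sum_i\KL(\mathbb P_D\|\mathbb P_{D^{(i)}}).
\]
A $\rho$-zCDP mechanism is $j^2\rho$-zCDP for changes of $j$ entries~\cite[Proposition 1.9]{bun}. So if $D$ and $D'$ differ in at most $m$ rounds, a locally $\rho$-zCDP protocol has
\begin{equation}\label{eq-group}
\KL(\mathbb P_D\|\mathbb P_{D'})\le n(m\tau)^2\rho=4m^2/\sigma^2 .
\end{equation}

The second tool is Fano's inequality. Choose the minimizers on a window of rounds uniformly from $K\ge4$ paths. Suppose that any two paths have total squared distance at least $\Delta^2$. Suppose also that each law of the transcript up to the end of the window has divergence at most $\frac14\ln K$ from one fixed law. The mutual information is then at most $\frac14\ln K$. So the path nearest to the released models is wrong with probability at least $1-\frac14-\frac{\ln2}{\ln K}\ge\frac14$. When it is wrong, the cost is at least $\Delta^2/8$. Hence
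\begin{equation}\label{eq-fano}
\bE[\text{cost of the window}]\ge\Delta^2/32 .
\end{equation}
We also fix a maximal $\frac14$-separated subset $\Omega$ of the unit ball. Comparing volumes gives $|\Omega|\ge4^d$.

\emph{Proof of (i).} By \eqref{eq-nonpriv} we may assume $\sigma\sqrt d\ge4$. Let
\[
m=\min\{R,\lfloor\sigma\sqrt d/4\rfloor\},\qquad N=\min\{\lfloor R/m\rfloor,1+\lfloor P/2\rfloor\}.
\]
On each of $N$ consecutive windows of $m$ rounds, let the minimizer be an independent uniform point of $\Omega$. The stream lies in $\cF(0,P)$.

Fix a window and condition on the earlier points. Compare with the stream whose data on this window is zero. By \eqref{eq-group}, the divergence is at most $d/4\le\frac14\ln|\Omega|$. So \eqref{eq-fano} applies with $\Delta^2=m/16$, and the total expected cost is at least $Nm/512$. If $N=\lfloor R/m\rfloor$, then $Nm\ge R/2$. Otherwise $m\ge\sigma\sqrt d/8$ and $N\ge(1+P)/3$. Together with \eqref{eq-nonpriv}, this proves (i).

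\emph{Proof of (ii).} Let $m=\lfloor\sigma\sqrt{\ln R}/6\rfloor$, so that $1\le m\le\sqrt R/2$. There are $K=\lfloor R/m\rfloor\ge\sqrt R\ge4$ disjoint intervals of $m$ rounds. Let the minimizer be $u$ on a uniformly chosen one and $0$ elsewhere. The stream lies in $\cF(0,2)$. By \eqref{eq-group}, the divergence from the zero stream is at most $\frac19\ln R\le\frac14\ln K$. Apply \eqref{eq-fano} to the whole horizon with $\Delta^2=2m$.

\emph{Proof of (iii).} By \eqref{eq-nonpriv} we may assume $\kappa_\epsilon\ge1$. Let
\[
\Gamma=\min\{R,\kappa_\epsilon(1+P)\},\qquad m=\min\{R,\lfloor\kappa_\epsilon\rfloor\},\qquad
N=\min\{\lfloor R/m\rfloor,1+\lfloor P\rfloor\},
\]
so that $\Gamma/4\le Nm\le\Gamma$. For each of $N$ consecutive windows of $m$ rounds, draw $\vartheta\in[-\frac12,\frac12]^d$ independently from the density $\prod_j2\cos^2(\pi\vartheta_j)$. This density has Fisher information $4\pi^2$ in each coordinate. Each client of the window independently holds $y/\sqrt d$, where $y\in\{-1,1\}^d$ has independent coordinates with mean $\vartheta$. The comparator on the window is $u_r=\vartheta/\sqrt d$. Its path length is at most $N-1\le P$.

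Fix a window, the data before it, and $\vartheta$. Let $T$ be the transcript up to the end of the window. We first bound its Fisher information. The score $s(y)$ of one client has independent centered coordinates $y_j/(1+y_j\vartheta_j)$. They are bounded by $2$ and have variance at most $4/3$. Let $Z_i$ be the sum of the $m\tau$ scores of learner $i$, and put
\[
M_i(T)=\bE[Z_i\mid T],\qquad F_i=\bE\|M_i(T)\|^2=\bE\langle Z_i,M_i(T)\rangle .
\]
The score of $T$ is $\sum_iM_i(T)$. By the product form of the density, the learners' data remain independent given $T$. Hence $\bE\langle M_i,M_{i'}\rangle=\bE\langle Z_i,Z_{i'}\rangle=0$ for $i\ne i'$. The trace of the Fisher information of $T$ is therefore $\sum_iF_i$.

Take one client $y$ of learner $i$. Let $T'$ be the transcript when $y$ is replaced by an independent copy. Put $X=\langle s(y),M_i(T)\rangle$ and $X'=\langle s(y),M_i(T')\rangle$. Both are bounded in absolute value by $b=4dm\tau$. The transcript $T'$ has the law of $T$ and is independent of $y$. So $\bE X'=0$ and $\bE|X'|\le\sqrt{4F_i/3}$. Condition on all data and integrate the privacy inequality over level sets. For the positive and negative parts, this gives
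\[
\bE X_+\le e^\epsilon\,\bE X'_++\delta b,\qquad
\bE X_-\ge e^{-\epsilon}\,\bE X'_--\delta b .
\]
Using $\epsilon\le1$ and $\delta d\le\epsilon^2$, we obtain
\[
\bE X\le\sinh(\epsilon)\,\bE|X'|+2\delta b\le2\epsilon\sqrt{F_i}+8\epsilon^2m\tau .
\]
Summing over the clients gives $F_i\le2\epsilon m\tau\sqrt{F_i}+8(\epsilon m\tau)^2$. Thus $F_i\le16(\epsilon m\tau)^2$, and $\sum_iF_i\le16d$ because $m\le\kappa_\epsilon$.

The van Trees inequality~\cite{gill} bounds the mean squared error for a scalar parameter from below by the reciprocal of the sum of the expected Fisher information of the observation and the Fisher information of the prior. It applies here because the likelihood is a polynomial in $\vartheta$ and the prior vanishes on the boundary. We use it for each coordinate of the estimator $\sqrt d\,x^r$ and average by Jensen's inequality:
\[
\bE\|x^r-u_r\|^2\ge\frac1{16+4\pi^2}\ge\frac1{56}.
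\]
Given $\vartheta$, the minimizer $x_r^\star$ has mean $u_r$ and is independent of $x^r$. So the expected cost of the $N$ windows is at least $Nm/112$.

It remains to restrict to streams in $\cF(C,P)$. We have $\bE\sum_r\|x_r^\star-u_r\|^2\le Nm/(n\tau)\le C/448$. By Markov's inequality, the stream lies outside $\cF(C,P)$ with probability at most $1/448$. The cost of the windows never exceeds $2Nm$. Therefore some stream in $\cF(C,P)$ has expected cost at least $Nm/224\ge\Gamma/896$. Together with \eqref{eq-nonpriv}, this proves (iii).

\subsection{Proof of Proposition~\ref{prop-iid}}\label{app-iid}
Let $m=\lceil m_0\rceil$, $N=\lfloor R/m\rfloor$ and $a=\sigma\sqrt{d/m}\le1$. On each of $N$ consecutive windows of $m$ rounds, let all clients hold the same point, drawn uniformly from $a\Omega$ and independently across windows. Any later clients hold the last point. The path length is at most $2aN\le2R\sigma\sqrt d/m^{3/2}\le P$.

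A noisy gradient at $w$ equals $w-(z_i^{r,t}-\xi_i^{r,t})$, where $\xi_i^{r,t}$ is the noise. So the transcript is a randomized function of the vectors $z_i^{r,t}-\xi_i^{r,t}$. On one window, the divergence of their law from the law under zero data is at most
\[
\frac{mn\tau a^2}{2V^2}\le\frac{ma^2}{4\sigma^2}=\frac d4\le\frac14\ln|\Omega| .
\]
By \eqref{eq-fano} with $\Delta^2=ma^2/16$, each window has expected cost at least $\sigma^2d/512$. Since $N\ge R/(4m_0)$, the claim follows.

\subsection{Proof of Corollary~\ref{cor-pl}}\label{app-pl}
We check Definition~\ref{def-ref} with $q=0$ and
\[
\Phi_r=\sqrt{\frac{2(h_r-h_r^\star)}L},\qquad v_r=\frac{\nabla h_r}L,\qquad
e_r=\frac{\|\nabla f^r(x^r)-\nabla h_r(x^r)\|}L,\qquad p_r=\nu_r\sqrt{\frac2{\mu L}} .
\]
Smoothness gives $\|v_r\|\le\Phi_r$. It then gives $h_r(y)-h_r^\star\le\frac L2(\Phi_r(x)+\|y-x\|)^2$, so $\Phi_r$ is $1$-Lipschitz. Smoothness and the P\L\ inequality give $\Phi_r(x-v_r(x))^2\le(1-\mu/L)\Phi_r(x)^2$. Since $\sqrt{1-\mu/L}\le1-\theta$, this proves \eqref{eq-R1}. Condition \eqref{eq-R2} holds by the definition of $e_r$.

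For \eqref{eq-R3}, first note that $\|v_r-v_{r-1}\|\le\nu_r/L\le p_r$ on $\cK$. Let $h,h'$ be $h_{r-1},h_r$ in either order. Let $x\in\cK$, and let $p\in\cK$ be a minimizer of $h$ nearest to $x$. A $\mu$-P\L\ function with Lipschitz gradient has quadratic growth~\cite[Theorem 2]{karimi}, and in particular $h(x)-h^\star\ge\frac\mu4\|x-p\|^2$. The function $h'-h$ is $\nu_r$-Lipschitz on $\cK$, and $\|\nabla h'(p)\|\le\nu_r$. Applying the P\L\ inequality to $h'$ at $p$, we get
\[
h'(x)-(h')^\star\le h(x)-h^\star+\nu_r\|x-p\|+\frac{\nu_r^2}{2\mu}
\le\Big(\sqrt{h(x)-h^\star}+\frac{\nu_r}{\sqrt\mu}\Big)^2 .
\]
Hence $|\Phi_r(x)-\Phi_{r-1}(x)|\le p_r$.

Finally, the P\L\ inequality for $f^r$ gives
\[
f^r(x^r)-(f^r)^\star\le\frac{\|g^r\|^2}{2\mu}\le\frac{L^2}\mu(\phi_r^2+e_r^2).
\]
The corollary follows from Lemma~\ref{lem-track} and $\lambda\le49\kappa/\theta$.

\end{document}
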